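# A short proof of data-driven passivity-based output regulation with one internal-model copy per input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the data-driven nonlinear output regulation theorem of Liu and Guo, with a correction that is necessary for multi-input plants. The setting is theirs: known nonlinearities, noise-free data, a neutrally stable linear exosystem, regulator equations with a linear state solution, and feasible data-dependent linear matrix inequalities. A zero block in these inequalities forces the closed loop to be linear. A dimension count then yields a solution with zero error, and one energy inequality, applied twice, yields boundedness and convergence. For single-input plants this proves the theorem as stated. For multi-input plants the statement is false in general. We characterize the instances in which it holds, and we prove it for any number of inputs when the internal model has one copy of each exosystem mode per input.

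## 1. Introduction

Direct data-driven control computes a controller from measurements of an unknown plant, usually by solving linear matrix inequalities (LMIs) [1]. For nonlinear plants with a known library of nonlinearities, such LMIs can enforce cancellation [2] or contraction [3]. Since no model is available to test the resulting controller, the proof of its guarantees should be easy to check.

Output regulation asks a controller to track references and reject disturbances produced by an exosystem. By the internal model principle, a robust linear regulator contains one copy of the exosystem modes for each error channel [4, 5]. Passivity makes such a model easy to attach to the plant. This was developed for nonlinear systems in [6–8] and for infinite-dimensional linear systems in [9–11]. The linear results require hypotheses that are not available here, such as invertibility of a plant transfer function at the exosystem frequencies.

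In the data-driven nonlinear setting, the regulators of [12, 13] remove selected frequencies from the error. Liu and Guo [14, Theorem 2] state that their regulator makes the whole error tend to zero. Their proof, the only one we know, follows the incremental passivity framework of Pavlov and Marconi [7]. It uses an interconnection lemma, a model-based passivation lemma, a data representation lemma, a data-based passivation theorem, an augmented system with virtual inputs, and Barbalat's lemma. It also asserts two facts without deriving them: that the closed loop is linear, and that it has a bounded solution with zero error. The first is always true. The second can fail when there are several inputs.

This note proves linearity first, which makes the incremental passivity framework unnecessary.

***Contribution.*** Under the assumptions and LMIs of [14], we obtain the following.

- We prove regulation from two short lemmas and a dimension count, using only linear algebra and calculus. The internal model must have one copy of each exosystem mode per input. For a single input this follows from the hypotheses of [14], so their theorem is recovered in full.
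- We show by an explicit example that [14, Theorem 2] is false as stated for two inputs. For any number of inputs, we give a necessary and sufficient condition for its conclusion. Enlarging the internal model always restores the conclusion, with the same data, LMIs and feedback gain.

Several ingredients are borrowed. The data identities come from [1, 2], and the removal of the exogenous samples comes from [3]. Comparing a solution with a zero-error solution is the method of [6–8], and our quadratic function is the one in [14]. What we add is the shorter route, proofs of the two missing steps, and the exact range of validity.

***Outline.*** Section 2 states the problem. Section 3 shows that the LMIs linearize the plant. Section 4 proves the regulation theorem. Section 5, which is not needed for that proof, examines the original regulator with several inputs. Section 6 concludes.

***Notation.*** The symbols $\succ$ and $\preceq$ refer to the definiteness order on symmetric matrices. We write $B^\dagger$ for the pseudoinverse of $B$, $\otimes$ for the Kronecker product, and $\mathbf 1_k$ for the vector of $k$ ones. The space of square-integrable functions on $[0,\infty)$ is $L^2$.

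## 2. Problem formulation

Following [14], we study the plant and exosystem

$$
\dot x=AZ(x)+Bu+Ew,\qquad e=CZ(x)+Fw,\qquad \dot w=Sw, \tag{1}
$$

with $x\in\mathbb R^n$, $u,e\in\mathbb R^m$ and $w\in\mathbb R^q$. The matrix $S$ and the continuous map $Z(x)=[x^\top\ \ Q(x)^\top]^\top\in\mathbb R^{n_Z}$ are known. The other matrices are unknown. The initial value $w(0)$ lies in a compact forward-invariant set $\mathbb W$.

**Assumption 1.** The roots of the minimal polynomial $\mu$ of $S$ are simple and lie on the imaginary axis.

Put $d:=\deg\mu$. As in [14], we choose the coordinates of $w$ so that

$$
S=\operatorname{blockdiag}\left(\begin{bmatrix}0&\sigma_1\\-\sigma_1&0\end{bmatrix},\dots,\begin{bmatrix}0&\sigma_{q_1}\\-\sigma_{q_1}&0\end{bmatrix},0_{q_2\times q_2}\right),\qquad \sigma_i>0. \tag{2}
$$

In particular, $S$ is skew-symmetric.

**Assumption 2.** For each $w(0)\in\mathbb W$, there are $\mathcal X\in\mathbb R^{n\times q}$ and a function $\mathbf u$ such that, along $w(t)$,

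$$
\mathcal XSw=AZ(\mathcal Xw)+B\mathbf u(w)+Ew,\qquad 0=CZ(\mathcal Xw)+Fw. \tag{3}
$$

The data are noise-free samples of $Z(x)$, $u$, $\dot x$ and $e$ at times $t_0,\dots,t_{T-1}$. They form the columns of $Z_0$, $U_0$, $X_1$ and $E_0$, respectively. Let $M_0\in\mathbb R^{q\times T}$ collect the values at these times of

$$
[\,\sin\sigma_1t\ \ \cos\sigma_1t\ \cdots\ \sin\sigma_{q_1}t\ \ \cos\sigma_{q_1}t\ \ \mathbf 1_{q_2}^\top\,]^\top .
$$

A trajectory of the exosystem is a constant matrix times this vector. Thus, as in [14], the unmeasured samples of $w$ form a matrix $\Gamma M_0$, and

$$
X_1=AZ_0+BU_0+E\Gamma M_0,\qquad E_0=CZ_0+F\Gamma M_0. \tag{4}
$$

**Problem** (Data-driven output regulation). From the data, find a regulator such that, for every $w(0)\in\mathbb W$, every closed-loop solution is bounded on $[0,\infty)$ and satisfies $e(t)\to0$.

## 3. Linearization via data-driven state feedback

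Let $\mathcal I:=[I_n\ \ 0]\in\mathbb R^{n\times n_Z}$. The design conditions of [14] ask for $Y\in\mathbb R^{T\times n_Z}$, $G_2\in\mathbb R^{T\times m}$ and $P=\operatorname{blockdiag}(P_1,P_2)\succ0$, with $P_1\in\mathbb R^{n\times n}$, such that

$$
Z_0Y=P,\qquad M_0Y=0, \tag{5a}
$$

$$
Z_0G_2=0,\qquad U_0G_2=I_m,\qquad M_0G_2=0, \tag{5b}
$$

$$
\mathcal I^\top X_1Y+(X_1Y)^\top\mathcal I\preceq0, \tag{5c}
$$

$$
E_0Y=[\,(X_1G_2)^\top\ \ 0\,]. \tag{5d}
$$

Given a solution of (5), we always set $K:=U_0YP^{-1}$ and $H:=P_1^{-1}$.

**Lemma 1.** If (5) holds, then there is a matrix $N$ with $N+N^\top\preceq0$ such that, for all $x$,

$$
(A+BK)Z(x)=NHx,\qquad CZ(x)=B^\top Hx .
$$

*Proof.* Multiplying (4) by $Y$ and by $G_2$, and using (5a) and (5b), gives

$$
X_1Y=(A+BK)P,\qquad E_0Y=CP,\qquad X_1G_2=B .
$$

Write $X_1Y=[N\ \ R]$ with $N\in\mathbb R^{n\times n}$. Then (5c) reads

$$
\begin{bmatrix}N+N^\top&R\\R^\top&0\end{bmatrix}\preceq0 .
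$$

Hence $N+N^\top\preceq0$. Also $R=0$, because a zero diagonal entry of a semidefinite matrix lies in a zero row. Therefore $A+BK=[NH\ \ 0]$. Finally, (5d) gives $C=[B^\top H\ \ 0]$. ∎

**Remark 1** (Incremental passivity). Apply $u=KZ(x)+v$, and let $\Delta$ denote the difference between two trajectories with the same $w$. Lemma 1 gives

$$
\tfrac{d}{dt}\,\tfrac12\Delta x^\top H\Delta x=(H\Delta x)^\top N(H\Delta x)+\Delta e^\top\Delta v\le\Delta e^\top\Delta v .
$$

This recovers the passivation result [14, Theorem 1], which is not needed below.

## 4. Data-driven output regulation

Consider the regulator

$$
\dot\eta=\Phi\eta-\alpha\Xi e,\qquad u=KZ(x)+\Xi^\top\eta-\widehat Ke, \tag{6}
$$

where $\Phi\in\mathbb R^{\ell\times\ell}$ is skew-symmetric, $\Xi\in\mathbb R^{\ell\times m}$, $\alpha>0$ and $\widehat K\succ0$. The claim of [14, Theorem 2] is that, under Assumptions 1 and 2 and conditions (5), this regulator solves the problem whenever $\Phi=S$ and $(S,\Xi)$ is controllable.

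By Lemma 1, the closed loop is

$$
\dot x=NHx+B(\Xi^\top\eta-\widehat Ke)+Ew,\qquad \dot\eta=\Phi\eta-\alpha\Xi e,\qquad e=B^\top Hx+Fw. \tag{7}
$$

It is linear, so its solutions are unique and exist for all time. For a given trajectory $w$, a *zero-error solution* is a bounded solution of (7) with $e\equiv0$.

**Lemma 2.** Let (5) hold, and fix a trajectory $w$. If (7) has a zero-error solution, then every solution of (7) is bounded and satisfies $e(t)\to0$.

*Proof.* Subtract the zero-error solution from an arbitrary solution with error $e$. The difference $(\xi,\theta)$ satisfies

$$
\dot\xi=NH\xi+B(\Xi^\top\theta-\widehat Ke),\qquad \dot\theta=\Phi\theta-\alpha\Xi e,\qquad e=B^\top H\xi. \tag{8}
$$

Let $V=\frac12\xi^\top H\xi+\frac1{2\alpha}\|\theta\|^2$. Since $\theta^\top\Phi\theta=0$, every solution of (8) obeys

$$
\dot V=(H\xi)^\top N(H\xi)+e^\top(\Xi^\top\theta-\widehat Ke)-\theta^\top\Xi e\le-e^\top\widehat Ke .
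$$

Hence $e\in L^2$ and $(\xi,\theta)$ is bounded, so $(x,\eta)$ is bounded.

System (8) is linear and autonomous, so $(\dot\xi,\dot\theta)$ also solves it, with output $\dot e$. The same inequality gives $\dot e\in L^2$. Thus $\|e\|^2$ has the integrable derivative $2e^\top\dot e$, and therefore converges. Its limit is zero because $e\in L^2$. ∎

It remains to find one zero-error solution.

**Theorem 1.** Let Assumptions 1 and 2 and conditions (5) hold. Let $\Phi$ be skew-symmetric of order $\ell=md$ with $\mu(\Phi)=0$, and let $(\Phi,\Xi)$ be controllable. Then regulator (6) solves the output regulation problem for all $\alpha>0$ and $\widehat K\succ0$.

In particular, [14, Theorem 2] holds as stated if $m=1$, and more generally if $q=md$.

*Proof.* Fix $w$, take $\mathcal X$ and $\mathbf u$ from Assumption 2, and put $x_*=\mathcal Xw$. By (3) and Lemma 1,

$$
r:=(\mathcal XS-NH\mathcal X-E)w=B\big(\mathbf u(w)-KZ(x_*)\big).
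$$

So $r(t)$ lies in the range of $B$, and $v:=B^\dagger r$ satisfies $Bv=r$. Together with the second equation in (3), this gives

$$
\dot x_*=NHx_*+Bv+Ew,\qquad 0=B^\top Hx_*+Fw. \tag{9}
$$

Since $v$ is a constant matrix times $w$, it belongs to the $md$-dimensional space

$$
\mathcal S:=\{f\in C^\infty([0,\infty),\mathbb R^m):\ \mu(\tfrac{d}{dt})f=0\}.
$$

The linear map $\eta_0\mapsto\Xi^\top\exp(\Phi t)\eta_0$ sends $\mathbb R^{md}$ into $\mathcal S$, because $\mu(\Phi)=0$. If $\eta_0$ is in its kernel, differentiation at $t=0$ and skew-symmetry give $\eta_0^\top\Phi^k\Xi=0$ for all $k\ge0$. Controllability then gives $\eta_0=0$. The map is therefore injective, and hence onto.

Thus $v=\Xi^\top\eta_*$ for some solution of $\dot\eta_*=\Phi\eta_*$. By (9), the pair $(x_*,\eta_*)$ solves (7) with $e\equiv0$. It is bounded because $\|w\|$ and $\|\eta_*\|$ are constant. Lemma 2 now gives the first claim.

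For the second claim, take $\Phi=S$. Controllability means that $[\Xi\ \ S\Xi\ \cdots\ S^{d-1}\Xi]$ has rank $q$. Hence

$$
d\le q\le md, \tag{10}
$$

and $m=1$ forces $q=md$. ∎

**Remark 2** (Choice of internal model). A pair $(\Phi,\Xi)$ as in Theorem 1 exists for every $m$ and requires no knowledge of the plant matrices. Form $S_0\in\mathbb R^{d\times d}$ from (2) by keeping one block for each distinct frequency, and one scalar zero if $q_2>0$. Its eigenvalues are simple, and no left eigenvector annihilates $\mathbf 1_d$. So $(S_0,\mathbf 1_d)$ is controllable, and one may take

$$
\Phi=I_m\otimes S_0,\qquad \Xi=I_m\otimes\mathbf 1_d .
$$

This is the classical $m$-copy model [4, 5], also used in [13]. Conditions (5) and the gain $K$ do not depend on this choice.

**Remark 3** (Rate of convergence). In Lemma 2 and Theorem 1, the error decays exponentially. Indeed, its Laplace transform $\hat e$ is rational and strictly proper by (8). The Cauchy–Schwarz inequality gives $\|\hat e(s)\|\le\|e\|_{L^2}/\sqrt{2\operatorname{Re}s}$ for $\operatorname{Re}s>0$. This bound excludes poles in the closed right half-plane.

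## 5. The original regulator with multiple inputs

By (10), the only case of [14, Theorem 2] not covered by Theorem 1 is $q<md$, which requires $m\ge2$. In this case the internal model has too few states to generate every signal in $\mathcal S$, and the claim can fail.

**Example 1.** Let $q=1$, $S=0$ and $\mathbb W=\{1\}$. Consider

$$
\dot x_1=x_1^2+u_1,\qquad \dot x_2=u_2+w,\qquad e=x,
$$

with $Z(x)=[x_1\ \ x_2\ \ x_1^2]^\top$. Here $B=I_2$ and $C=[I_2\ \ 0]$. Assumption 1 holds, and Assumption 2 holds with $\mathcal X=0$ and $\mathbf u(w)=[0\ \ {-w}]^\top$.

Every smooth curve $x(t)$ is a trajectory of this plant for some input. By interpolating $x$ and $\dot x$, a single experiment can therefore produce any prescribed samples of $(x,u)$. Choose six samples with

$$
D:=\begin{bmatrix}Z_0\\U_0\\M_0\end{bmatrix}=
\begin{bmatrix}
0&1&-1&0&0&0\\
0&0&0&1&0&0\\
0&1&1&0&0&0\\
0&0&0&0&1&0\\
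0&0&0&0&0&1\\
1&1&1&1&1&1
\end{bmatrix}.
$$

This matrix is invertible. Define

$$
[\,Y\ \ G_2\,]=D^{-1}\begin{bmatrix}I_3&0\\-A&I_2\\0&0\end{bmatrix}.
$$

By (4), $X_1Y=0$, $X_1G_2=I_2$ and $E_0Y=[I_2\ \ 0]$. So (5) holds with $P=I_3$, and $K=-A$.

Take $\Phi=S$, $\Xi=[1\ \ 0]$, $\widehat K=I_2$ and any $\alpha>0$. The pair $(S,\Xi)$ is controllable, so all hypotheses of [14, Theorem 2] hold. However, the closed loop contains the equation $\dot x_2=-x_2+1$. Hence $e_2(t)\to1$ from every initial condition.

With the model of Remark 2, namely $\Phi=0_{2\times2}$ and $\Xi=I_2$, the same gains give $\ddot e+\dot e+\alpha e=0$, and the error tends to zero.

The next result shows that Lemma 2 covers every instance in which the original regulator works. It also shows that the condition $q=md$ cannot be weakened without restricting the plant.

**Proposition 1.** Let Assumption 1 hold, and consider regulator (6) with $\Phi=S$.

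1. If (5) holds, the regulator solves the output regulation problem if and only if (7) has a zero-error solution for every $w(0)\in\mathbb W$.
2. If $q<md$, then for every $\Xi$ there are a plant, a set $\mathbb W$ and data satisfying Assumption 2 and (5) for which the regulator fails for all $\alpha>0$ and $\widehat K\succ0$.

The necessity in part 1 is a standard principle of regulation theory; compare [8, Proposition 1].

*Proof.* (1) Sufficiency is Lemma 2. For necessity, take a bounded closed-loop solution with $e(t)\to0$. The triple $(x,\eta,w)$ is a bounded solution of an autonomous linear system. By the Jordan form, it is the sum of two solutions: a trigonometric polynomial and a solution tending to zero.

The $w$-component of the second solution has constant norm, so it vanishes. The first solution therefore solves (7) for the given $w$. Its error is a trigonometric polynomial tending to zero, and so is identically zero.

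(2) Take the plant $\dot x=u+Ew$, $e=x$, with $n=m$ and $Z(x)=x$. Let $w(0)=\mathbf 1_q$, and let $\mathbb W$ be the sphere $\|w\|=\sqrt q$. For every $E$, Assumption 2 holds with $\mathcal X=0$ and $\mathbf u(w)=-Ew$.

By (2), the components of $w$ span all scalar solutions of $\mu(\frac d{dt})f=0$. Hence $-Ew$ ranges over all of $\mathcal S$ as $E$ varies. The signals $\Xi^\top\exp(St)\eta_0$ form a subspace of dimension at most $q<md$. Choose $E$ so that $-Ew$ lies outside this subspace.

For the data, take $T\ge q+2m$ distinct times, and choose $[Y\ \ G_2]$ with $2m$ orthonormal columns in $\ker M_0$. As in Example 1, we may prescribe the samples, and we set $Z_0=Y^\top$ and $U_0=G_2^\top$. Then $X_1Y=0$ and $X_1G_2=E_0Y=I_m$. So (5) holds with $P=I_m$, and $K=0$.

A zero-error solution would have $x\equiv0$, and hence $\Xi^\top\exp(St)\eta(0)=-Ew(t)$. This contradicts the choice of $E$. By part 1, the regulator fails. ∎

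## 6. Conclusion and future work

The LMIs of [14] force the closed loop to be linear and dissipative. Under the standing assumptions, regulation then reduces to finding one bounded solution with zero error. A dimension count supplies this solution when the internal model has one copy of each exosystem mode per input. The original regulator has this property for every single-input plant. With several inputs it may lack the property and fail, and the enlarged model of Remark 2 repairs it.

*Future work.* The proof relies on exact cancellation and noise-free data. Design conditions that retain useful nonlinear terms would have to avoid the zero block in (5c), and would need a different construction of the zero-error solution.

## References

[1] C. De Persis, P. Tesi, Formulas for data-driven control: stabilization, optimality, and robustness, *IEEE Trans. Automat. Control* 65 (2020) 909–924.

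[2] C. De Persis, M. Rotulo, P. Tesi, Learning controllers from data via approximate nonlinearity cancellation, arXiv:2201.10232 (2022).

[3] Z. Hu, C. De Persis, P. Tesi, Enforcing contraction via data, arXiv:2401.07819 (2024).

[4] B. A. Francis, W. M. Wonham, The internal model principle of control theory, *Automatica* 12 (1976) 457–465.

[5] E. J. Davison, The robust control of a servomechanism problem for linear time-invariant multivariable systems, *IEEE Trans. Automat. Control* 21 (1976) 25–34.

[6] B. Jayawardhana, G. Weiss, Tracking and disturbance rejection for passive nonlinear systems, in: *Proc. 44th IEEE Conference on Decision and Control*, Seville, 2005.

[7] A. Pavlov, L. Marconi, Incremental passivity and output regulation, *Systems Control Lett.* 57 (2008) 400–409.

[8] M. Bürger, C. De Persis, Dynamic coupling design for nonlinear output agreement and time-varying flow control, arXiv:1311.7562 (2013).

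[9] R. Rebarber, G. Weiss, Internal model based tracking and disturbance rejection for stable well-posed systems, *Automatica* 39 (2003) 1555–1569.

[10] L. Paunonen, Stability and robust regulation of passive linear systems, arXiv:1706.03224 (2017).

[11] B. Li, H.-C. Zhou, G. Weiss, The linear regulator problem for passive systems with strong stability, arXiv:2607.07337 (2026).

[12] Z. Hu, C. De Persis, J. W. Simpson-Porco, P. Tesi, Data-driven harmonic output regulation of a class of nonlinear systems, *Systems Control Lett.* 200 (2025); arXiv:2408.13914.

[13] Y. Li, W. Liu, G. Wang, L. Xie, Data-driven frequency-selective output regulation of nonlinear systems under almost periodic exosignals, arXiv:2606.12955 (2026).

[14] Y. Liu, M. Guo, Data-driven nonlinear output regulation via data-enforced incremental passivity, arXiv:2506.06079 (2025).
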